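\documentclass[reqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\veps}{\varepsilon}
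\newcommand{\br}[1]{\langle #1\rangle}

\title{Multi-manifold clustering at every noise level:\\
sharp rates and Bayes optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well points sampled from a union of intersecting manifolds can be clustered when they are corrupted by Gaussian noise. For $n$ points and $C^s$ manifolds of dimension $m$ that meet non-tangentially in codimension at least $\kappa$, we find the minimax risk of estimating the posterior label probabilities. The upper and lower bounds match up to constants for every noise level $\sigma$ between zero and an arbitrary constant. Two thresholds appear. The Bayes misclustering error is attained asymptotically as soon as $\sigma\gg n^{-s/m}$, even if $\sigma$ exceeds the diameter of the manifolds, and it cannot be attained uniformly when $\sigma\ll n^{-s/m}$. Up to $\sigma\asymp n^{-1/(2s-2+m)}$, clustering has the same rate as learning from fully labeled data. Above this level it is strictly harder, because the manifolds can exchange mass through their intersection almost invisibly. At fixed $\sigma$ the risk is of order $(\log\log n/\log n)^{2(s-1+\kappa)}$. The optimal estimator fits each manifold from coarse to fine scales by a linear regression whose weights vanish on the other manifolds.
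\end{abstract}

\noindent\textbf{Keywords:} multi-manifold clustering, minimax rates, Bayes error, deconvolution, manifold learning.

\section{Introduction}

This paper concerns \textit{multi-manifold clustering} (MMC) of noisy data. One observes points $X=\{x_1,\dots,x_n\}$ near a union of unknown manifolds, which may be curved and may cross, and one wants to say which manifold produced each point. For noiseless data, \citet{GHL} proved that a graph Laplacian with suitable angle constraints separates the manifolds. Their experiments also exposed two difficulties, which they left open. The method needs large samples, and it fails under noise that leaves the manifolds plainly visible, even after denoising. Behind both lies a question that does not refer to any algorithm: for a given sample size and noise level, how well can intersecting manifolds be clustered?

To make the question precise, let $\M=\M_1\cup\dots\cup\M_N$ be a union of $m$-dimensional manifolds in $\R^d$, and let $\mu=\mu_1+\dots+\mu_N$ be a probability measure with $\mu_l$ carried by $\M_l$. We observe
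\begin{equation}\label{eq:model}
x_i=y_i+\sigma\xi_i,\qquad \Prob(\ell_i=l,\ y_i\in A)=\mu_l(A),\qquad \xi_i\sim N(0,I_d),
\end{equation}
where the pairs $(\ell_i,y_i)$ and the vectors $\xi_i$ are all independent. The labels $\ell_i$ are hidden. When $\sigma>0$, mistakes near the intersections are unavoidable. The benchmark is then an oracle that knows every $\mu_l$ and computes the posterior probabilities
\begin{equation}\label{eq:posterior}
\eta_l(x)=\frac{f_l(x)}{f(x)},\qquad f_l=\mu_l*\phi_\sigma,\qquad f=f_1+\dots+f_N,
\end{equation}
where $\phi_\sigma$ is the density of $\sigma\xi_i$.

Our first main result (\textbf{Theorem \ref{thm:main}}) gives the minimax risk of estimating $\eta$ from unlabeled data, up to constant factors, for all noise levels at once. There are three regimes. For very small noise the risk is set by the gaps between data points. For intermediate noise it is set by the accuracy with which noise can be averaged out along a manifold. For larger noise it is set by an obstruction specific to intersections. A suitable oscillating ridge of mass on $\M_1$ and a similar ridge on $\M_2$ both look, after blurring, like mass sitting on $\M_1\cap\M_2$. One can therefore be traded for the other without being noticed.

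Our second result (\textbf{Theorem \ref{thm:hard}}) draws the consequences for the misclustering error. It gives the minimax order of this error and locates the noise level above which an unsupervised rule matches the oracle up to a factor $1+o(1)$. Our third result (\textbf{Theorem \ref{thm:labels}}) says exactly when revealing the labels of the sample would improve the rate.

\subsection{Related work}

\subsubsection{Multi-manifold clustering}

Methods with guarantees for intersecting manifolds use local linear approximations \citep{ACL}, local PCA \citep{ALZ}, almost straight paths \citep{GHL}, or paths of simplices \citep{CLN}. Where these analyses allow noise, it is bounded and small compared with the scale at which the manifolds look flat. \citet{CL} recently found the minimax rate for the eigenpairs of the tensorized Laplacian of \citet{GHL} from noiseless data, with an upper bound that uses knowledge of the manifolds. They also improved the spectral convergence rate of the angle-constrained graph. \citet{AB} separate and estimate layers of different dimensions, and \citet{GZSXN} study semi-supervised learning on several manifolds. To our knowledge, no earlier result for curved intersecting manifolds attains the Bayes error or covers noise of arbitrary constant size.

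\subsubsection{Manifold estimation, deconvolution and mixtures}

For a single manifold, \citet{AL} obtain nearly optimal rates with local polynomials, \citet{QY} obtain a sharp Hausdorff rate at one particular vanishing level of Gaussian noise, and \citet{GPVW} show that fixed Gaussian noise forces logarithmic rates. The last result does not decide the difficulty of clustering, because $\eta$ depends only on the \textit{blurred} components $f_l$. Indeed, for mixing measures on well separated intervals, \citet{AT} show that the blurred components can be learned to accuracy $\veps$ from $(1/\veps)^{\Theta(\log\log 1/\veps)}$ samples, far fewer than deconvolution requires. Theorem \ref{thm:main} shows that crossing manifolds behave very differently. Identifiability is studied by \citet{ADXR} under separation conditions, and by \citet{CN} for components near affine spaces.

We borrow several tools. Describing a union by products of vanishing polynomials is the idea of generalized PCA \citep{VMS}. Band-limited deconvolution kernels are classical \citep{Fan} and were combined with local polynomials by \citet{DFC}. The resolution $\log\log n/\log n$ for compactly supported measures is known from \citet{Meister} and from the Hermite moment method of \citet{WY}. Two of our lower bounds use Assouad's method \citep{Tsybakov}.

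\subsection{Contributions and outline}

\begin{itemize}
\item We find the minimax risk of soft MMC for all noise levels, with no logarithmic gap between the bounds.
\item We show that the Bayes error can be attained without labels and without any smallness assumption on the noise.
\item We identify the exchange of mass through intersections as the obstruction at high noise, and we find the noise level at which it makes clustering harder than classification.
\item We construct an estimator that fits each manifold through its intersections with the others. After a start of constant accuracy, it solves only linear systems of bounded size.
\end{itemize}

Section \ref{sec:setup} contains the model and the main results. Section \ref{sec:construction} builds the estimator and analyzes its central step. Section \ref{sec:discussion} discusses limitations. The remaining proofs are in Appendix \ref{app}.

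\section{Set up and main results}\label{sec:setup}

Fix integers $1\le m<d$, $1\le\kappa\le\min\{m,d-m\}$, $s\ge2$ and $\Gamma\ge2$. A \textit{configuration} is a list of measures $d\mu_l=\rho_l\,d\vol_{\M_l}$, $l=1,\dots,N$, with total mass one. The mixture weights are thus absorbed in the $\rho_l$. We write $\mu$ both for the list and for its sum. Let $\cP$ be the class of configurations that satisfy the following conditions.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item $N\le\Gamma$, and each $\M_l$ is a compact connected $m$-dimensional submanifold without boundary of the closed unit ball of $\R^d$.
\item For each $y\in\M_l$ there is a map $G$ from $\{u\in\T_y\M_l:|u|<1/\Gamma\}$ to $(\T_y\M_l)^\perp$, with $G(0)=0$ and $\|G\|_{C^s}\le\Gamma$, whose graph $\{y+u+G(u)\}$ lies in $\M_l$ and contains $\M_l\cap B(y,1/\Gamma)$. The function $u\mapsto\rho_l(y+u+G(u))$ is at least $1/\Gamma$ and has $C^{s-1}$ norm at most $\Gamma$.
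\item If $k\ne l$, $y\in\M_k$, $y'\in\M_l$ and $|y-y'|<1/\Gamma$, then $\T_y\M_k$ has a $\kappa$-dimensional subspace whose unit vectors are at distance at least $1/\Gamma$ from $\T_{y'}\M_l$.
\end{enumerate}
\end{assumption}

The third condition is a uniform version of the angle condition of \citet{GHL}. By compactness, it holds for large $\Gamma$ whenever their condition holds and the intersections have dimension at most $m-\kappa$. We do not need the intersections to be manifolds, and several manifolds may pass through one point.

Throughout, $\sigma\in[0,\Gamma]$ and the parameters of $\cP$ are known, while $N$, the $\M_l$ and the $\rho_l$ are not. The constants $c,C>0$, and those hidden in $\asymp$, depend only on the parameters of $\cP$. We assume that $n$ exceeds a constant of the same kind. The lower bounds also require $\Gamma\ge\Gamma_0(d,s)$, so that $\cP$ contains an intersecting configuration and its small perturbations.

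\subsection{Soft and hard clustering rules}

Let $(\ell_0,y_0,x_0)$ be a further independent draw from \eqref{eq:model}. Set $\eta_l(x)=\Prob(\ell_0=l\mid x_0=x)$ for $l=1,\dots,\Gamma$. This agrees with \eqref{eq:posterior} and also makes sense for $\sigma=0$.

\begin{definition}
A \textit{soft rule} is a map $\hat\eta$ from $\R^d$ to the probability vectors in $\R^\Gamma$. A \textit{hard rule} is a map $\hat\ell$ from $\R^d$ to $\{1,\dots,\Gamma\}$. Both are computed from $X$, possibly with randomization. Their losses are
\[
\cL(\hat\eta):=\min_\pi\E_0\sum_l\big(\hat\eta_{\pi(l)}(x_0)-\eta_l(x_0)\big)^2,\qquad
\Err(\hat\ell):=\min_\pi\Prob_0\big(\hat\ell(x_0)\ne\pi(\ell_0)\big).
\]
Here $\pi$ ranges over permutations, and $\E_0,\Prob_0$ refer to the new draw. The \textit{Bayes error} $\Err^*$ is the error of $\ell^*=\arg\max_l\eta_l$.
\end{definition}

The loss $\cL$ is the excess of the quadratic (Brier) score over that of the oracle. Indeed, with $e_l$ the standard basis vectors,
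\begin{equation}\label{eq:brier}
\E_0|\hat\eta(x_0)-e_{\ell_0}|^2=\E_0|\hat\eta(x_0)-\eta(x_0)|^2+\E_0|\eta(x_0)-e_{\ell_0}|^2,
\end{equation}
and the same identity holds in each coordinate.

\subsection{The minimax rate}

Define the two thresholds
\[
\sigma_-:=n^{-s/m},\qquad \sigma_+:=n^{-1/(2s-2+m)}.
\]
For $\sigma>\sigma_+$ put
\[
L:=\log\big(e\,n\sigma^{2s-2+m}\big),\qquad h:=\frac{\log(1+\sigma\sqrt L)}{L}.
\]
The length $h$ will turn out to be the finest scale that can usefully be resolved through the noise. Finally, let
\[
\delta_n:=\begin{cases}
1,&\sigma\le\sigma_-,\\
(\sigma_-/\sigma)^{m/(2s+m)},&\sigma_-\le\sigma\le\sigma_+,\\
h^{s-1}(h/\sigma)^{\kappa},&\sigma>\sigma_+,
\end{cases}
\qquad\qquad
\cR_n(\sigma):=(\sigma\vee\sigma_-)^\kappa\,\delta_n^2 .
\]

\begin{theorem}[Minimax rate at every noise level]\label{thm:main}
For all $\sigma\in[0,\Gamma]$,
\[
c\,\cR_n(\sigma)\le\inf_{\hat\eta}\sup_{\mu\in\cP}\E\,\cL(\hat\eta)\le C\,\cR_n(\sigma).
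\]
The upper bound is attained by the rule constructed in section \ref{sec:construction}.
\end{theorem}

\begin{remark}
\leavevmode
\begin{enumerate}
\item Written out, the rate is
\[
\cR_n(\sigma)\asymp\begin{cases}
n^{-s\kappa/m},&0\le\sigma\le\sigma_-,\\
\sigma^{\kappa-2}(\sigma^2/n)^{2s/(2s+m)},&\sigma_-\le\sigma\le\sigma_+,\\
\sigma^{2s-2+\kappa}L^{-(s-1+\kappa)},&\sigma_+<\sigma\le(\log n)^{-1/2},\\
(\log\log n/\log n)^{2(s-1+\kappa)},&\sigma\asymp1.
\end{cases}
\]
\item For $\sigma\le\sigma_+$ the lower bound holds even if the labels are known. For $\sigma>\sigma_+$ it holds even if the manifolds are known.
\item At resolution $h$, local fits recover the densities to accuracy $h^{s-1}$. The optimal rule gains the further factor $(h/\sigma)^\kappa$ by relying on them, to leading order, only within distance about $h$ of the intersections.
\end{enumerate}
\end{remark}

\subsection{Misclustering error}

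\begin{theorem}[Attaining the Bayes error]\label{thm:hard}
Let $\hat\eta$ be the rule of section \ref{sec:construction} and let $\hat\ell=\arg\max_l\hat\eta_l$.
\begin{enumerate}
\item For all $\mu\in\cP$ and $\sigma\in[0,\Gamma]$, we have $\Err^*\le C\sigma^\kappa$ and
\[
\E\,\Err(\hat\ell)\le\Err^*+C\delta_n(\sigma\vee\sigma_-)^\kappa .
\]
A leave-one-out version of $\hat\ell$ satisfies the same bound for the expected fraction of misclustered points among $x_1,\dots,x_n$.
\item The minimax value of $\E\,\Err$ over $\cP$ is $\asymp(\sigma\vee\sigma_-)^\kappa$.
\item Fix $\mu\in\cP$ such that, for some $k\neq l$, the set $\M_k\cap\M_l$ contains a submanifold of dimension $m-\kappa$. If $\sigma=\sigma_n\le\Gamma$ and $\sigma/\sigma_-\to\infty$, then
\[
\E\,\Err(\hat\ell)=(1+o(1))\,\Err^*.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The threshold $\sigma_-$ cannot be lowered uniformly over $\cP$. If $\sigma/\sigma_-\to0$, parts 1 and 2 show that the worst-case error of every rule exceeds every Bayes error in $\cP$ by a diverging factor. Part 1 also shows that all $n$ points are clustered correctly with probability at least $1-Cn(\sigma\vee\sigma_-)^\kappa$.
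\end{remark}

\subsection{The value of labels}

Let $\cR_n^{\rm lab}(\sigma)$ be the minimax value of $\E\,\cL$ over $\cP$ when the rule may also use $\ell_1,\dots,\ell_n$.

\begin{theorem}[Clustering versus classification]\label{thm:labels}
If $\sigma\le\sigma_+$, then $\cR_n^{\rm lab}(\sigma)\asymp\cR_n(\sigma)$. Along any sequence $\sigma=\sigma_n\in[0,\Gamma]$,
\[
\cR_n^{\rm lab}(\sigma)/\cR_n(\sigma)\to0\quad\text{if and only if}\quad\sigma/\sigma_+\to\infty .
\]
\end{theorem}

The upper bounds in the three theorems are proved in section \ref{app:upper} and the lower bounds in section \ref{app:lower}.

\section{Local polynomial fits with vanishing weights}\label{sec:construction}

Suppose that near a point we know polynomial equations $F_k\approx0$ for all the manifolds. The weight $\prod_{k\ne l}|F_k|^2$ hides every manifold except $\M_l$, and what leaks through is \textit{quadratic} in the current error. A weighted regression therefore gives better equations on a ball of half the radius, and we can iterate. Since the weight is a polynomial, the regression needs only local moments of $\mu$. These can be estimated through the noise, so no individual point has to be denoised.

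We write $\br w=1+|w|$, $\nu(g)=\int g\,d\nu$, $D_l(x)=\dist(x,\M_l)$ and $t_l(x)=D_l(x)/\sigma$. A nonnegative random variable is called \textit{tame} if, for every $j$, its $L^j$ norm is at most a constant $C_j$ that depends only on $j$ and the parameters of $\cP$. The tuning constants $r_0,H,K,K',K''$ below depend only on these parameters and are chosen in the proofs.

If $\sigma<\sigma_-$, we add independent Gaussian noise to the sample and to the query point to bring the level to $\sigma_-$. We then apply the rule for that level and average its output over the noise added to the query point. So assume $\sigma\ge\sigma_-$. The finest scale used is
\[
\tau:=(\sigma^2/n)^{1/(2s+m)}\quad\text{if }\sigma\le\sigma_+,\qquad\tau:=Hh\quad\text{if }\sigma>\sigma_+ .
\]
It tends to zero uniformly in $\sigma$. For $\sigma_-\le\sigma\le\sigma_+$, direct substitution gives
\begin{equation}\label{eq:low}
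\sigma\le\tau\le\sigma_+,\qquad n\tau^m\ge1,\qquad\sigma_+^{s-1}\le\delta_n=\tau^s/\sigma\le1 .
\end{equation}
For $\sigma>\sigma_+$ put $\Lambda(r):=r^{-1}\log(1+\sigma^2/r)$. The bounds $a/(1+a)\le\log(1+a)\le a$ give
\begin{equation}\label{eq:high}
L\le\Lambda(h)\le2L,\qquad c\sigma/L\le h\le\sigma/\sqrt L .
\end{equation}

\subsection{A pilot of constant accuracy}

A configuration $\bar\mu\in\cP$ is \textit{accurate} if it has $N$ components and, after renumbering, $d_H(\bar\M_l,\M_l)\le r_0^s$ for all $l$. Here $d_H$ is the Hausdorff distance.

\begin{lemma}\label{lem:pilot}
For every $r_0>0$ there are a finite set $\mathcal N\subset\cP$, independent of $n$ and $\sigma$, and an $\mathcal N$-valued function of finitely many sample moments that is accurate with probability at least $1-C_jn^{-j}$ for every $j$. The constants may depend on $r_0$.
\end{lemma}

We call this estimator the \textit{pilot}. The risk of the final rule is at most $C_jn^{-j}$ plus the sum, over the accurate $\bar\mu\in\mathcal N$, of the risks of the rules started from $\bar\mu$. Since $\cR_n(\sigma)\ge n^{-C}$, \textit{we may and do treat the pilot as deterministic and accurate}.

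Fix a center $z\in\R^d$ and let $I(z):=\{l:\dist(z,\bar\M_l)\le\sqrt{r_0}\}$. For $l\in I(z)$ let $T_l$ be the tangent space of $\bar\M_l$ at the point nearest to $z$. Write
\[
y=z+u_l(y)+v_l(y),\qquad u_l(y)\in T_l,\quad v_l(y)\in T_l^\perp .
\]
Two graphs with bounded second derivatives at distance $\veps$ have slopes within $C\sqrt\veps$. Assumption \ref{ass}.2 and the implicit function theorem therefore give $r_\star,c,C$, independent of $r_0$, such that the following holds for small $r_0$.
\begin{itemize}
\item $\bar\M_l$ and $\M_l$ contain graphs $v_l=\bar G_l(u_l)$ and $v_l=G_l(u_l)$ over $\{|u_l|\le r_\star\}$, which include all their points in $B(z,r_\star)$.
\item Both maps have $C^s$ norm at most $C$. Also $\nabla\bar G_l(0)=0$, $|G_l(0)|\le CD_l(z)$, and $|G_l-\bar G_l|\le Cr_0^s$ on $\{|u|\le r_0\}$.
\item On its graph, $\mu_l$ is $R_l(u)\,du$ with $R_l\ge c$ and $\|R_l\|_{C^{s-1}}\le C$.
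\end{itemize}

\subsection{Local moments}

Fix a strictly positive Schwartz function $W$ with $\int W=1$ whose Fourier transform is supported in the unit ball. A multiple of $|\psi|^2*|\psi|^2$ will do, for any nonzero Schwartz function $\psi$ with small Fourier support. By Poisson summation, $\sum_{z\in\Z^d}W(\cdot-z)=1$.

When a center $z$ and a scale $r$ are given, we write $w=(y-z)/r$. Let $\F_{z,r}$ be the set of functions $g(y)=P(w)W(w)$, where $P$ is a polynomial of degree at most $2s\Gamma+d$ with coefficients in $[-1,1]$. Writing $g(y)=\int e^{i\omega\cdot y}\hat g(\omega)\,d\omega$, we estimate $\mu(g)$ by
\[
\hat T(g):=\frac1n\sum_{i=1}^n\tilde g(x_i),\qquad
\tilde g(x):=\int e^{i\omega\cdot x+\sigma^2|\omega|^2/2}\,\hat g(\omega)\,d\omega .
\]
If $\tau\le\sigma^2$, we modify this definition to exploit the compact support of $\mu$. We replace the exponential by its Taylor polynomial in $\omega$ of degree $\lceil e^2/\tau\rceil$. We then truncate $\hat T(g)$ to $[-\|g\|_\infty,\|g\|_\infty]$ when $P$ is a monomial, and extend it linearly to the span of $\F_{z,r}$.

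Let $\mu^n$ be the empirical measure of the unobserved points $y_i$, and set
\[
\Delta_{z,r}:=r^{-m}\sup_{g\in\F_{z,r}}|\hat T(g)-\mu(g)|,\qquad
\Delta'_{z,r}:=r^{-m}\sup_{g\in\F_{z,r}}|\hat T(g)-\mu^n(g)| .
\]

\begin{lemma}\label{lem:moments}
Let $\tau\le r\le1$ and $j\ge2$.
\begin{enumerate}
\item If $\sigma_-\le\sigma\le\sigma_+$, then $\Delta_{z,r}$, $(r/\sigma)\Delta'_{z,r}$ and $r^{-m}(\mu^n-\mu)(\br w^{-d})$ have $L^j$ norm at most $C_j(nr^m)^{-1/2}$.
\item If $\sigma>\sigma_+$ and $H$ is large enough, then $\|\Delta_{z,r}\|_{L^j}\le C_j\tau^{s-1}(\tau/\sigma)^{2d}$.
\end{enumerate}
\end{lemma}

\subsection{The coarse-to-fine fit}

For a function $p$ on $T_l$ write $[p]_r:=\sup_{|u|\le r}|p(u)|$. Algorithm \ref{alg} estimates $G_l$ and $R_l$ by polynomials $p_l:T_l\to T_l^\perp$ and $q_l:T_l\to\R$ of degrees at most $s-1$ and $s-2$.

\begin{algorithm}[ht]
\caption{Local fit at the center $z$}\label{alg}
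For $l\in I(z)$, let $p_l$ be the Taylor polynomial of $\bar G_l$ at $0$, let $q_l=0$, and declare $l$ active. For $r=r_0/2,r_0/4,\dots$, as long as $r\ge\tau$:
\begin{enumerate}
\item Permanently deactivate every $l$ with $|p_l(0)|>r$.
\item For $k\in I(z)$ and for active $l$, set
\[
F_k:=\frac{v_k-p_k(u_k)}{\max\{r,|p_k(0)|\}},\qquad A_l:=W(w)\prod_{k\in I(z)\setminus\{l\}}|F_k|^2 .
\]
\item For active $l$, solve the following linear systems for $p_l^+$ and $q_l^+$. Here $\varphi$ ranges over the real polynomials of the indicated degree.
\begin{align}
\hat T\big(A_l\,\varphi(u_l/r)\,(v_l-p_l^+(u_l))\big)&=0,&&\deg\varphi\le s-1,\label{eq:fitp}\\
\int_{|u|\le r_\star}A_l(z+u+p_l(u))\,\varphi(u/r)\,q_l^+(u)\,du&=\hat T\big(A_l\,\varphi(u_l/r)\big),&&\deg\varphi\le s-2.\label{eq:fitq}
\end{align}
\item Replace $p_l$ by $p_l^+$ if this solution exists, is unique, and $[p_l^+-p_l]_r\le Kr^s$. Replace $q_l$ by $q_l^+$ if it exists, is unique, and $[q_l^+-q_l]_r\le K'r^{s-1}$.
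\end{enumerate}
\end{algorithm}

The last step prevents an unlucky fine scale from spoiling what was learned at coarser scales. This is why our bounds lose no logarithm.

\begin{proposition}\label{prop:fit}
For every $z$ there are random radii $\tau\le\varrho\le\varrho'\le r_0$ such that the output of Algorithm \ref{alg} satisfies, for $l\in I(z)$ and $|u|\le r_\star$,
\begin{align*}
|p_l(u)-G_l(u)|&\le C_\star(\varrho+D_l(z)+|u|)^s,\\
|q_l(u)-R_l(u)|&\le C(\varrho'+D_l(z)+|u|)^{s-1}.
\end{align*}
The constant $C_\star$ does not depend on $r_0$. The variable $\varrho/\tau$ is tame. So is $\varrho'/\sigma_+$ if $\sigma\le\sigma_+$, and so is $\varrho'/\tau$ if $\sigma>\sigma_+$.
\end{proposition}

For $l\in I(z)$, let $\hat\M_{l,z}$ be the graph of $p_l$ over $\{|u|\le r_\star\}$. Let $\hat\mu_{l,z}$ be the signed measure $q_l(u)\,du$ on this graph, and let $\hat D_l(z)=\dist(z,\hat\M_{l,z})$. For $l\notin I(z)$, let $\hat\mu_{l,z}=0$ and $\hat D_l(z)=\dist(z,\bar\M_l)$.

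\subsection{From local fits to posterior probabilities}

Given a query point $x$, we define a linear functional $\hat\mu_l$ and an estimate $\hat t_l$ of $t_l=t_l(x)$. If $\sigma\le\sigma_+$, we take $\hat\mu_l:=\hat\mu_{l,x}$ and $\hat t_l:=\hat D_l(x)/\sigma$.

If $\sigma>\sigma_+$, we run Algorithm \ref{alg} at every point of $Z:=\{z\in\tau\Z^d:I(z)\ne\emptyset\}$. Let $W_z(y)=W((y-z)/\tau)$, and let $J_zg$ be the Taylor polynomial of $g$ at $z$ of degree $\kappa-1$. Each $z\in Z$ has an owner $o(z):=\arg\min_k\hat D_k(z)$. Set
\begin{equation}\label{eq:unmix}
\hat\mu_l(g):=\sum_{z\in Z}\hat\mu_{l,z}(W_zg)+\sum_{z\in Z:\,o(z)=l}\Big(\hat T-\sum_k\hat\mu_{k,z}\Big)(W_zJ_zg).
\end{equation}
The second sum credits to the owner whatever mass near $z$ the fits leave unexplained. Where only one manifold is present, this cancels the leading error of the fit. Let $\hat\M_l$ be the union of the sets $\hat\M_{l,z}\cap B(z,\sqrt d\,\tau)$ over $z\in Z$ with $l\in I(z)$, or $\bar\M_l$ if this union is empty. Put $\hat t_l:=\dist(x,\hat\M_l)/\sigma$.

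With $\beta:=2d+s+1$ and $\gamma:=1/(2s+2\kappa)$, define
\[
\|g\|_x:=\max_{0\le i\le\kappa+1}\sup_y\ \sigma^i|\nabla^ig(y)|\,\br{(y-x)/\sigma}^\beta .
\]

\begin{proposition}\label{prop:unmix}
For every $x$ there is a tame variable $\cE\ge1$ such that, for all $l$ and all smooth $g$,
\[
|\hat\mu_l(g)-\mu_l(g)|\le\delta_n\sigma^m\cE\,\|g\|_x,\qquad
|\hat t_l-t_l|\le\min\big\{\delta_n^\gamma\,\cE\br{t_l}^s,\ \cE+t_l/100\big\}.
\]
\end{proposition}

To finish, fix a smooth $\chi$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Let
\begin{gather*}
g_l(y):=\phi_\sigma(x-y)\,\chi\big(|x-y|^2/\sigma^2-\hat t_l^2\big),\\
\mathcal I_l:=\sigma^{m-d}e^{-\hat t_l^2/2}\,\big[\br{\hat t_l}^{-m}/K'',\ K''\br{\hat t_l}^m\big].
\end{gather*}
Let $\hat f_l(x)$ be the point of the interval $\mathcal I_l$ nearest to $\hat\mu_l(g_l)$. Our soft rule is
\[
\hat\eta_l(x):=\hat f_l(x)\Big/\sum_k\hat f_k(x).
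\]
The cutoff $\chi$ and the interval $\mathcal I_l$ control the relative error of $\hat f_l$ in the Gaussian tails.

\subsection{Proof of Proposition \ref{prop:fit}}

\begin{proof}
\textbf{Step 1: good scales.} By Lemma \ref{lem:volume} we can fix $C_0$ with $\mu(\br w^{-d})\le(C_0-1)r^m$ for all $z,r$. Call a scale $r$ \textit{good} if $\Delta_{z,r}\le r_0$ and, for $\nu=\mu$ or for $\nu=\mu^n$,
\[
\nu(\br w^{-d})\le C_0r^m\qquad\text{and}\qquad|\hat T(g)-\nu(g)|\le r^{m+s-1}\ \text{ for all }g\in\F_{z,r}.
\]
Call it \textit{very good} if $\Delta_{z,r}\le r^{s-1}$. Very good scales are good. Let $\varrho$ be the smallest scale such that all scales from $r_0/2$ down to $\varrho$ are good, with $\varrho=r_0$ if the first one is not. Define $\varrho'$ in the same way with very good scales.

Suppose $\sigma\le\sigma_+$. Then $(nr^m)^{-1/2}\le(\tau/r)^{m/2}$, and
\[
(\sigma/r)(nr^m)^{-1/2}=r^{s-1}(\tau/r)^{s+m/2},\qquad(nr^m)^{-1/2}=r^{s-1}(\sigma_+/r)^{s-1+m/2}.
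\]
By Lemma \ref{lem:moments} and Markov's inequality, for every $j$ the scale $r$ fails to be good with probability at most $C_j(\tau/r)^j$. It fails to be very good with probability at most $C_j(\sigma_+/r)^j$. If $\sigma>\sigma_+$, it fails to be very good with probability at most $C_j(\tau/r)^j$. Summing over dyadic scales proves the tameness claims.

The rest of the proof is deterministic. In Steps 2 and 3 the constants $c,C$ do not depend on $K$ or $r_0$. We choose $K\ge1$ first and then $r_0$, so $K^2r_0$ is as small as we need. Let $P_l$ and $Q_l$ be the Taylor polynomials of $G_l$ and $R_l$ at $0$, of degrees $s-1$ and $s-2$. We use repeatedly that the coefficients of degree $i$ of a polynomial $p$ of bounded degree are at most $C[p]_rr^{-i}$.

\textbf{Step 2: the weights are nondegenerate.} All accepted updates together change each coefficient of $p_k$ by at most $CKr_0$. Hence the coefficients stay bounded and $|\nabla p_k(0)|\le CKr_0$. Let $\lambda_k=\max\{r,|p_k(0)|\}$ and let $\Pi_k^\perp$ be the projection onto $T_k^\perp$. As a polynomial in $w$,
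\[
F_k=(r/\lambda_k)\,\Pi_k^\perp w-p_k(0)/\lambda_k+O(Kr_0),
\]
where the error refers to the coefficients. In particular $F_k$ has bounded coefficients.

Let $l$ be active, and let $G:T_l\to T_l^\perp$ satisfy $[G-p_l(0)]_r\le CKr_0r$. We claim that
\begin{equation}\label{eq:gram}
\int_{|u|\le r}A_l(z+u+G(u))\,\varphi(u/r)^2\,du\ge c\,r^m[\varphi]_1^2,\qquad\deg\varphi\le s-1 .
\end{equation}
Put $u'=u/r$. Up to $O(Kr_0)$, the value $F_k(z+u+G(u))$ equals
\[
a_k(u'):=(r/\lambda_k)\,\Pi_k^\perp u'+\big(\Pi_k^\perp p_l(0)-p_k(0)\big)/\lambda_k .
\]
Let $k\ne l$. If $\lambda_k\le2r$, the linear part of $a_k$ on $T_l$ has norm at least $1/(2\Gamma)$, by Assumption \ref{ass}.3 for the pilot. If $\lambda_k>2r$, its constant term has norm at least $1/2$, because $|p_l(0)|\le r$. So the $a_k$ range over a compact set of nonzero affine maps. By continuity, $\int_{|u'|\le1}\varphi^2\prod_{k\neq l}|a_k|^2\ge c[\varphi]_1^2$. Since $W\ge c$ on $B(0,3)$, the claim follows.

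\textbf{Step 3: the manifolds.} We show by induction that, for some $C_1$, after the step at any scale $r\ge\varrho$ every active $l$ satisfies
\begin{equation}\label{eq:induction}
[p_l-P_l]_r\le C_1r^s .
\end{equation}
We set $K=(1+2^s)C_1$. The initial polynomials satisfy \eqref{eq:induction} with $r=r_0$.

Consider the start of the step at scale $r\ge\varrho$. For $k\in I(z)$ let $r_k\ge2r$ be the last earlier scale at which $k$ was active, counting $r_0$ as a scale. Then $[p_k-P_k]_{r_k}\le C_1r_k^s$. If $k$ is deactivated at scale $r_k/2$, then $|G_k(0)|\ge r_k/2-C_1r_k^s\ge r_k/4$, so $r_k\le CD_k(z)$. Otherwise $r_k=2r$. In both cases
\begin{equation}\label{eq:current}
|p_k(u)-G_k(u)|\le CK(r+D_k(z)+|u|)^s .
\end{equation}
For $y$ on the graph of $G_k$, both $D_k(z)$ and $|u_k(y)|$ are at most $|y-z|$. Hence
\[
|F_k(y)|^2\le CK^2r^{2s-2}\br w^{2s}\le r^{s-1}\br w^{2s}.
\]
A point of $\M$ on none of the graphs has $|y-z|\ge\sqrt{r_0}/2$, so $1\le4r|w|^2$. As $W$ decays rapidly, we obtain for every $j$
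\begin{equation}\label{eq:leak}
A_l\le C_j\,r^{s-1}\br w^{-j}\qquad\text{on $\M$ outside the graph of $G_l$}.
\end{equation}

Let $l$ be active, so that $D_l(z)\le|P_l(0)|\le2r$. For $[\varphi]_1\le1$ put
\[
g_\varphi:=A_l\,\varphi(u_l/r)\,(v_l-P_l(u_l))/r .
\]
Its coordinates lie in $C\F_{z,r}$. On the graph of $G_l$ we have $|v_l-P_l(u_l)|\le C|u_l|^s$. Together with \eqref{eq:leak}, this gives $|g_\varphi|\le Cr^{s-1}\br w^{-d}$ on all of $\M$. Since $r$ is good,
\[
|\hat T(g_\varphi)|\le Cr^{m+s-1}.
\]
By \eqref{eq:current} we may use \eqref{eq:gram} with $G=G_l$. Since $A_l\ge0$, for every $\varphi$ we get
\[
\hat T\big(A_l\varphi(u_l/r)^2\big)\ge\mu_l\big(A_l\varphi(u_l/r)^2\big)-Cr_0r^m[\varphi]_1^2\ge c\,r^m[\varphi]_1^2 .
\]
Equation \eqref{eq:fitp} is equivalent to $\hat T\big(A_l\varphi(u_l/r)(p_l^+-P_l)(u_l)/r\big)=\hat T(g_\varphi)$. It therefore has a unique solution, and $[p_l^+-P_l]_r\le Cr^s$. This constant does not depend on $K$, so we may take $C_1$ larger than it. Then $[p_l^+-p_l]_r\le C_1r^s+C_1(2r)^s=Kr^s$. The update is accepted, and \eqref{eq:induction} follows.

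\textbf{Step 4: the densities.} Let $r\ge\varrho'$, let $l$ be active, and let $g=A_l\varphi(u_l/r)$ with $[\varphi]_1\le1$. The scale is very good, so \eqref{eq:leak} gives
\[
\hat T(g)=\int_{|u|\le r_\star}g(z+u+G_l(u))R_l(u)\,du+O(r^{m+s-1}).
\]
We have $|g|+r|\nabla g|\le C\br{u_l/r}^{-d-s}$ and $|R_l-Q_l|\le C|u|^{s-1}$. Also $|p_l-G_l|\le C(r+|u|)^s$ by \eqref{eq:current}. Replacing first $G_l$ by $p_l$ and then $R_l$ by $Q_l$ thus changes the integral by $O(r^{m+s-1})$. By \eqref{eq:gram} with $G=p_l$, the system \eqref{eq:fitq} has a unique solution, and $[q_l^+-Q_l]_r\le C_2r^{s-1}$. Enlarge $C_2$ so that $[Q_l]_{r_0}\le C_2r_0^{s-1}$, and set $K'=(1+2^{s-1})C_2$. By induction all these updates are accepted.

\textbf{Step 5: the remaining scales.} Let $r_l$ be the last scale $\ge\varrho$ at which $l$ was active. As in Step 3, $r_l\le C(\varrho+D_l(z))$, and \eqref{eq:induction} holds at $r_l$. Updates at scales below $\varrho$ change the coefficients of degree $i\le s-1$ by at most $\sum_{r<\varrho}CKr^{s-i}\le CK\varrho^{s-i}$. This proves the bound on $p_l-G_l$ with $C_\star=CK$. The same argument, with $\varrho'$ and $s-1$ in place of $\varrho$ and $s$, proves the bound on $q_l-R_l$.
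\end{proof}

\section{Discussion}\label{sec:discussion}

Each run of Algorithm \ref{alg} has $O(\log n)$ steps. A step involves a bounded number of sample averages, integrals of fixed dimension, and linear systems of bounded size. For $\sigma\le\sigma_+$ one run per query point suffices, and for $\sigma>\sigma_+$ there are $O(\tau^{-d})$ runs in all, which is polynomial in $n$. The pilot is a lookup in a list that does not grow with $n$. That list comes from a compactness argument and may be enormous, so we do not claim that the procedure is practical as it stands.

Our results leave several questions open. We assume a common dimension and a known noise level, and we do not track how the constants depend on $d$ or on the angles of intersection. For hard rules we determine the order of the error and its leading term, but not the exact order of the remainder $\Err-\Err^*$.

\appendix

\section{Proofs of main results}\label{app}

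If $N=1$, an accurate pilot gives $\hat\eta=\eta$, so we assume $N\ge2$. Let $D_{(1)}(x)\le D_{(2)}(x)$ be the two smallest of the $D_l(x)$, and let $t_{(i)}=D_{(i)}/\sigma$.

\subsection{Volume estimates}

\begin{lemma}\label{lem:volume}
Let $\mu\in\cP$, $x,z\in\R^d$, $r,R>0$ and $0<\sigma\le\Gamma$.
\begin{enumerate}
\item $\mu_l(B(z,r))\le Cr^m$ and $\mu(\br{(\cdot-z)/r}^{-d})\le Cr^m$. If $z\in\M_l$ and $r\le\Gamma$, then $\mu_l(B(z,r))\ge cr^m$.
\item $c\br{t_l}^{-m}\le\sigma^{d-m}e^{t_l^2/2}f_l(x)\le C\br{t_l}^m$, where $t_l=t_l(x)$.
\item The sets $\{D_l\le r\}\cap B(x,R)$ and $\{D_{(2)}\le r\}\cap B(x,R)$ have Lebesgue measure at most $Cr^{d-m}R^m$ and $Cr^{d-m+\kappa}R^{m-\kappa}$, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from Assumption \ref{ass}.2, a dyadic decomposition, and $d>m$. For the lower bound in part 2, integrate over the ball of radius $\sigma/\br{t_l}$ around a point of $\M_l$ nearest to $x$. There $|x-y|^2/\sigma^2\le t_l^2+3$. The upper bound follows from
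\[
f_l(x)\le C\sigma^{-d}\sum_{j\ge0}e^{-(t_l+j)^2/2}\mu_l\big(B(x,\sigma(t_l+j+1))\big).
\]

For part 3 we first show that, for $k\ne l$,
\begin{equation}\label{eq:tube}
\mu_k\big(\{D_l\le r\}\cap B(x,R)\big)\le Cr^\kappa R^{m-\kappa}.
\end{equation}
By part 1 we may assume that $r$ is below a small constant $c_1$. By a covering argument it suffices to work in $B(y,c_1)$, where $y\in\M_k$ is within $r$ of some $y'\in\M_l$. Parametrize $\M_k$ by $u\mapsto y+u+G(u)$. Near $y'$, the manifold $\M_l$ is the zero set of the Lipschitz map $y'+u'+v'\mapsto v'-G'(u')$, where $G'$ is its graph map at $y'$. Let $\Phi(u)$ be the composition of these two maps. Then $|\Phi|\le Cr$ on the set in question, and $\nabla\Phi$ is within $Cc_1$ of the projection onto $(\T_{y'}\M_l)^\perp$. For $e$ in the subspace given by Assumption \ref{ass}.3, we get $|\Phi(u+e)-\Phi(u)|\ge|e|/(2\Gamma)$. Each translate of that subspace thus meets $\{|\Phi|\le Cr\}$ in a set of diameter at most $Cr$. Fubini's theorem gives \eqref{eq:tube}.

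Part 3 is trivial if $r\ge R$. It is also trivial if $1\le r\le R$, since the sets then lie in a ball of radius $2r$. Let $r\le\min\{1,R\}$. If $y\in B(x,R)$ and $D_k(y),D_l(y)\le r$, then $B(y,2r)$ has $\mu_k$-mass at least $cr^m$ and lies in $\{D_l\le3r\}\cap B(x,3R)$. Integrating over such $y$ and using \eqref{eq:tube} gives the second bound. The first follows in the same way from part 1.
\end{proof}

Since $\{D_{(2)}\le r\}$ lies in a ball of radius $1+r$, a dyadic decomposition gives
\begin{equation}\label{eq:overlap}
\sum_{k\ne l}\int\min\{f_k,f_l\}\,dx\le C\sigma^{m-d}\int\br{t_{(2)}(x)}^{-d-1}dx\le C\sigma^\kappa .
\end{equation}
The left side bounds both $\Err^*$ and $\E_0|\eta(x_0)-e_{\ell_0}|^2=\sum_{k\ne l}\int f_kf_l/f$. For $\sigma=0$ both vanish, by \eqref{eq:tube}.

Next let $\tau\le C\sigma$ and $\Omega_z:=\br{(z-x)/\sigma}^{-\beta}$. Use part 3 to count the $z\in\tau\Z^d$ with $|z-x|\le2^i\sigma$ and with $D_l(z)$ or $D_{(2)}(z)$ at most $2^j\tau$. Summing over $i,j\ge0$ gives
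\begin{equation}\label{eq:sums}
\begin{gathered}
\sum_z\Omega_z\le C(\sigma/\tau)^d,\qquad
\sum_z\Omega_z\br{D_l(z)/\tau}^{-d-1}\le C(\sigma/\tau)^m,\\
\sum_z\Omega_z\br{D_{(2)}(z)/\tau}^{-d-1}\le C(\sigma/\tau)^{m-\kappa}.
\end{gathered}
\end{equation}

\subsection{Proofs of Lemmas \ref{lem:pilot} and \ref{lem:moments}}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
We claim that there is an integer $i$ with the following property. If the sums of $\mu,\bar\mu\in\cP$ have all moments of degree at most $i$ within $1/i$, then $\bar\mu$ is accurate for $\mu$.

Otherwise take a sequence of counterexamples with $i\to\infty$. Along a subsequence the numbers of components are constant, the measures converge weakly, and the manifolds converge in Hausdorff distance. By the Arzel\`a--Ascoli theorem applied to the graph maps, the limits $\M_l$ and $\bar\M_k$ are compact connected $C^1$ manifolds, and the tangent spaces converge. The two limit measures have equal moments, so they coincide. By Lemma \ref{lem:volume}.1, their common support is $\bigcup_l\M_l=\bigcup_k\bar\M_k$.

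Call $\{(y,\T_y\M_l):y\in\M_l\}$ the lift of $\M_l$. The finitely many closed sets $\M_l\cap\bar\M_k$ cover $\M_l$, so the union of their relative interiors is dense in $\M_l$. On these interiors the tangent spaces agree. Hence the lift of $\M_l$ lies in the union of the lifts of the $\bar\M_k$. The former is connected, and the latter are compact and disjoint by Assumption \ref{ass}.3. So $\M_l\subset\bar\M_k$ for some $k$. Being open and closed in $\bar\M_k$, it equals $\bar\M_k$. By symmetry the two lists of manifolds agree, which is a contradiction.

Let $\mathcal N\subset\cP$ be a finite set whose moment vectors form a $1/(4i)$-net, in the maximum norm, of those of $\cP$. For a multi-index $\alpha$, the Hermite polynomial $x\mapsto\E(x+\sqrt{-1}\,\sigma\xi')^\alpha$, with $\xi'\sim N(0,I_d)$, has mean $y^\alpha$ at $x=y+\sigma\xi$. All its moments are bounded. By Rosenthal's inequality \eqref{eq:rosenthal}, its sample averages estimate the moment vector within $1/(4i)$ with probability $1-C_jn^{-j}$. On this event the nearest element of $\mathcal N$ is accurate.
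\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
For centered i.i.d. variables and $j\ge2$, the inequality of \citet{Rosenthal} states that
\begin{equation}\label{eq:rosenthal}
\Big\|\frac1n\sum_iU_i\Big\|_{L^j}\le C_j\big(n^{-1/2}\|U_1\|_{L^2}+n^{1/j-1}\|U_1\|_{L^j}\big).
\end{equation}
If $nr^m\ge c$ and $\|U_1\|_{L^j}\le C_jb\,r^{m/j}$ for all $j$, the right side is at most $C_jb\,r^m(nr^m)^{-1/2}$. By linearity it suffices to treat one function $g(y)=g_0(w)$ with $g_0(w)=w^\alpha W(w)$.

\textit{The case $\tau>\sigma^2$.} Let $a=\sigma/r$. Then $\tilde g(y)=\tilde g_0(w)$, where $\tilde g_0$ has Fourier transform $e^{a^2|\omega|^2/2}\hat g_0$. On the unit ball, each derivative of $e^{a^2|\omega|^2/2}-1$ is $O(a^2e^{a^2})$. Hence $|\tilde g_0-g_0|\le Ca^2e^{a^2}\br w^{-d}$ and $|\nabla\tilde g_0|\le Ce^{a^2}\br w^{-d}$. Using $\br{w+w'}^{-1}\le\br{w'}\br w^{-1}$, we obtain
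\[
|\tilde g(x_i)-g(y_i)|\le Cae^{2a^2}\br{\xi_i}^{d+1}\br{(y_i-z)/r}^{-d}.
\]
The difference on the left is centered. If $nr^m\ge c$, Lemma \ref{lem:volume}.1 and \eqref{eq:rosenthal} give $\|\Delta'_{z,r}\|_{L^j}\le C_jae^{2a^2}(nr^m)^{-1/2}$. They also bound the $L^j$ norms of $r^{-m}(\mu^n-\mu)(g)$ and $r^{-m}(\mu^n-\mu)(\br w^{-d})$ by $C_j(nr^m)^{-1/2}$. Therefore
\begin{equation}\label{eq:fourier}
\|\Delta_{z,r}\|_{L^j}\le C_je^{3\sigma^2/r^2}(nr^m)^{-1/2}.
\end{equation}
In part 1 we have $\sigma^2<\sigma\le\tau\le r$ by \eqref{eq:low}, so that part is proved.

In part 2, \eqref{eq:high} gives $\Lambda(\tau)\le2L/H$ and $\sigma/\tau\le CL$. Hence
\[
n^{-1/2}=e^{(1-L)/2}\sigma^{s-1+m/2}\le Ce^{-L/3}\tau^{s-1+m/2}(\tau/\sigma)^{2d}.
\]
In particular $n\tau^m\ge c$. Since $\tau>\sigma^2$, we have $\sigma^2/\tau^2\le2\Lambda(\tau)\le4L/H$. For $H\ge36$ the claim follows from \eqref{eq:fourier}.

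\textit{The case $\tau\le\sigma^2$.} Let $k=\lceil e^2/\tau\rceil$. The term of degree $j$ in the expansion of $e^{i\omega\cdot x+\sigma^2|\omega|^2/2}$ is $\E(i\omega\cdot(x+i\sigma\xi'))^j/j!$. At $x=y+\sigma\xi$ it has mean $(i\omega\cdot y)^j/j!$. Now $|y|\le1$, $\|\hat g\|_{L^1}\le C$, and $|\omega|\le1/\tau$ on the support of $\hat g$. So the bias before truncation is at most $C\tau^{-k-1}/(k+1)!\le Ce^{-k}$. Gaussian moment bounds give
\[
\|\tilde g(x_1)\|_{L^2}\le C\sum_{j\le k}\frac{\tau^{-j}}{j!}\big(1+C\sigma\sqrt k\big)^j\le Ce^{1/\tau}\big(1+C\sigma\sqrt k\big)^k\le Ce^{C\Lambda(\tau)},
\]
with $C$ independent of $H$. Moreover $n^{-1/2}\le Ce^{-L/2}$ and $(\log2)/\tau\le\Lambda(\tau)\le2L/H$. For large $H$, the $L^2$ error of $\hat T(g)$ is thus at most $Ce^{-c/\tau}$. Truncation does not increase the error and makes it bounded. So its $L^j$ norm is at most $Ce^{-2c/(j\tau)}$, which decays faster than any power of $\tau$. Since $\tau/\sigma\ge\tau/\Gamma$, part 2 follows.
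\end{proof}

\subsection{Proof of Proposition \ref{prop:unmix}}

\begin{lemma}\label{lem:test}
For all $z$ and $l$, with $D_l=D_l(z)$,
\begin{equation}\label{eq:dist}
|\hat D_l(z)-D_l|\le C\varrho^s+\min\{CD_l^s,\ D_l/100\}.
\end{equation}
If $r\le1$ and $|g|+r|\nabla g|\le\br{(y-z)/r}^{-\beta}$, then
\[
|(\hat\mu_{l,z}-\mu_l)(g)|\le Cr^m\Big((\varrho'+r)^{s-1}+\frac{(\varrho+r)^s}{r}\Big)\Big\langle\frac{D_l}{\varrho+r}\Big\rangle^{-d-1}.
\]
\end{lemma}

\begin{proof}
Let $l\in I(z)$, so that $D_l\le2\sqrt{r_0}$. Recall that $C_\star\sqrt{r_0}$ is as small as we wish. The distance $D_l$ is attained at a point with $|u|\le D_l$, so $\hat D_l\le D_l+C_\star(\varrho+2D_l)^s\le2(\varrho+D_l)$. The distance $\hat D_l$ is attained at a point with $|u|\le\hat D_l$. Therefore $|\hat D_l-D_l|\le3^sC_\star(\varrho+D_l)^s$, which gives \eqref{eq:dist}. If $l\notin I(z)$, then $|\hat D_l-D_l|\le r_0^s$ and $D_l\ge\sqrt{r_0}/2$, which gives \eqref{eq:dist} again.

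For the second claim, first consider the part of $\M_l$ off the graph, which is all of $\M_l$ if $l\notin I(z)$. There $|y-z|\ge\max\{c,D_l\}$, so its contribution is at most $Cr^{d+s}\br{D_l/r}^{-d-1}$.

Now let $y$ lie on the segment from $z+u+G_l(u)$ to $z+u+p_l(u)$. Then $|y-z|\ge|u|$ and $|y-z|+\varrho\ge D_l/2$. The second inequality is clear if $|u|\ge D_l$ or $\varrho\ge D_l$. Otherwise the segment has length at most $C_\star(3D_l)^s\le D_l/2$. Consequently
\[
\varrho+D_l+|u|\le3(\varrho+r)\br w,\quad\varrho'+D_l+|u|\le3(\varrho'+r)\br w,\quad\br{D_l/(\varrho+r)}\le3\br w .
\]
The error on the graph is at most the integral in $u$ of $|g||q_l-R_l|+C|\nabla g||p_l-G_l|$, with $g$ and $\nabla g$ evaluated at points of the segment. Apply Proposition \ref{prop:fit}, use
\[
\br w^{s-\beta}\le C\br{u/r}^{-d}\br{D_l/(\varrho+r)}^{-d-1},
\]
and integrate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unmix}]
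If $\sigma\le\sigma_+$, apply Lemma \ref{lem:test} with $z=x$ and $r=\sigma$. By \eqref{eq:low} and Proposition \ref{prop:fit}, both $(\varrho'+\sigma)^{s-1}/\delta_n$ and $(\varrho+\sigma)^s/(\sigma\delta_n)$ are tame. This proves the first bound. The second follows from \eqref{eq:dist} and $\sigma^{s-1}\le\delta_n\le1$.

Let $\sigma>\sigma_+$ and $\|g\|_x\le1$, and put $\nu_{k,z}=\hat\mu_{k,z}-\mu_k$. Since $\sum_zW_z=1$, we have $\hat\mu_l(g)-\mu_l(g)=\sum_{z\in\tau\Z^d}E_z$, with the following terms. If $z\notin Z$, then $E_z=-\mu_l(W_zg)$. If $z\in Z$ and $o(z)\ne l$, then $E_z=\nu_{l,z}(W_zg)$. If $z\in Z$ and $o(z)=l$, then
\[
E_z=\nu_{l,z}\big(W_z(g-J_zg)\big)-\sum_{k\ne l}\nu_{k,z}(W_zJ_zg)+(\hat T-\mu)(W_zJ_zg).
\]

Let $w=(y-z)/\tau$. As $\tau\le C\sigma$, we have $\sigma^i|\nabla^ig(y)|\le C\Omega_z\br w^\beta$ for $i\le\kappa+1$. By Taylor's theorem and the decay of $W$, each of
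\[
W_zg,\qquad W_zJ_zg,\qquad(\sigma/\tau)^\kappa\,W_z(g-J_zg)
\]
satisfies the hypothesis of Lemma \ref{lem:test} with $r=\tau$, up to the factor $C\Omega_z$. Also $W_zJ_zg\in C\Omega_z\F_{z,\tau}$.

For $z\in Z$ and $k\ne o(z)$, inequality \eqref{eq:dist} gives $D_{o(z)}(z)\le4D_k(z)+C\varrho$. Hence
\[
\br{D_{(2)}(z)/\tau}\le C(\varrho/\tau)\br{D_k(z)/\tau}.
\]
The errors of the fits other than the owner's therefore decay away from the intersections. For $z\notin Z$ we have $D_l(z)\ge c$, so $|E_z|\le C_j\Omega_z\tau^j$ for every $j$. Combining these facts with Lemma \ref{lem:moments}.2, Lemma \ref{lem:test} and Proposition \ref{prop:fit}, we find tame variables $\cE_z$, not depending on $g$, such that
\begin{equation}\label{eq:cell}
|E_z|\le\cE_z\,\Omega_z\,\tau^{m+s-1}\Big[\br{D_{(2)}(z)/\tau}^{-d-1}+(\tau/\sigma)^\kappa\br{D_l(z)/\tau}^{-d-1}+(\tau/\sigma)^{2d}\Big].
\end{equation}
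By \eqref{eq:sums}, the coefficients of the $\cE_z$ add up to at most $C\tau^{m+s-1}(\sigma/\tau)^{m-\kappa}\le C\delta_n\sigma^m$. Minkowski's inequality gives the first bound.

For the second bound, $Z$ has $O(\tau^{-d})$ points. So with probability $1-C_j\tau^j$, for every $j$, we have $\varrho\le\tau^{3/4}$ at all $z\in Z$. We claim that then $d_H(\hat\M_l,\M_l)\le C\tau^{3/2}$. Each $y\in\M_l$ is within $\sqrt d\,\tau/2$ of some $z\in Z$ with $l\in I(z)$. By Proposition \ref{prop:fit}, $y$ is within $C\tau^{3/2}$ of $\hat\M_{l,z}\cap B(z,\sqrt d\,\tau)$. Conversely, if this set is nonempty, then $D_l(z)\le C\tau$ by \eqref{eq:dist}, and each of its points is within $C\tau^{3/2}$ of $\M_l$. This proves the claim.

The Hausdorff distance is always bounded, so $\tau^{-3/2}d_H(\hat\M_l,\M_l)$ is tame. Finally, $\tau^{3/2}/\sigma\le C\tau^{1/2}\le C\delta_n^\gamma\le C$, because $c\tau^{s+\kappa}\le\delta_n\le1$.
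\end{proof}

\subsection{Proofs of the upper bounds}\label{app:upper}

\begin{proof}[Upper bound in Theorem \ref{thm:main}]
Let $\sigma\ge\sigma_-$. Fix $x$ and put $Y_l=\log(\hat f_l(x)/f_l(x))$. We claim that, for a constant $a$,
\begin{equation}\label{eq:log}
|Y_l|\le t_l^2/20+C\cE^2\qquad\text{and}\qquad|Y_l|\le C\delta_n(\cE\br{t_l})^{a+2}.
\end{equation}
Lemma \ref{lem:volume}.2 and the definition of $\mathcal I_l$ give $|Y_l|\le\frac12|\hat t_l^2-t_l^2|+C\log(2+t_l+\hat t_l)$. The first bound now follows from $|\hat t_l-t_l|\le\cE+t_l/100$.

The first bound implies the second unless $\delta_n(\cE\br{t_l})^a\le c$. In that case, for large $a$ and small $c$, Proposition \ref{prop:unmix} gives $|\hat t_l^2-t_l^2|\le1$. Then $g_l=\phi_\sigma(x-\cdot)$ on $\M_l$, so $\mu_l(g_l)=f_l(x)$. Also $f_l(x)\in\mathcal I_l$ if $K''$ is large. Since $g_l$ is supported where $|x-y|^2/\sigma^2\ge t_l^2-3$,
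\[
\|g_l\|_x\le C\sigma^{-d}\br{t_l}^{\beta+\kappa+1}e^{-t_l^2/2}.
\]
By Proposition \ref{prop:unmix} and Lemma \ref{lem:volume}.2, $|\hat f_l/f_l-1|\le C\delta_n\cE\br{t_l}^{\beta+\kappa+1+m}\le1/2$. This proves \eqref{eq:log}.

For $\theta\in[0,1]$ let $\eta^\theta$ be the probability vector proportional to $(f_le^{\theta Y_l})_l$. Then $\eta^0=\eta(x)$, $\eta^1=\hat\eta(x)$, and
\[
\partial_\theta\eta_l^\theta=\sum_{k\ne l}\eta^\theta_k\eta^\theta_l(Y_l-Y_k).
\]
By the first bound in \eqref{eq:log}, $\log(\sigma^{d-m}f_le^{\theta Y_l})$ lies between $-0.6t_l^2-C\cE^2$ and $-0.4t_l^2+C\cE^2$. With $U=C\cE^2+t_{(1)}^2$, we deduce for every $j$
\[
\eta_l^\theta\le\min\{1,e^{U-0.4t_l^2}\}\le C_jU^j\br{t_l}^{-2j}.
\]
In each product $\eta_k^\theta\eta_l^\theta$, apply this to the index with the larger distance, which is at least $t_{(2)}$. With $2j\ge a+d+3$, the second bound in \eqref{eq:log} gives
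\[
|\hat\eta(x)-\eta(x)|\le C\delta_n\,\cE^{a+2}U^j\br{t_{(2)}}^{-d-1}.
\]
The variable $\cE$ is tame and $f(x)\le C\sigma^{m-d}e^{-t_{(1)}^2/4}$. By \eqref{eq:overlap},
\[
\E\int|\hat\eta-\eta|^2f\,dx\le C\delta_n^2\,\sigma^{m-d}\int\br{t_{(2)}}^{-d-1}dx\le C\delta_n^2\sigma^\kappa .
\]

Now let $\sigma<\sigma_-$. By what we just proved, \eqref{eq:brier} and \eqref{eq:overlap}, the rule for level $\sigma_-$ has expected Brier score at most $C\sigma_-^\kappa$. Averaging over the added noise does not increase this score, by Jensen's inequality. By \eqref{eq:brier}, the score bounds $\cL$.
\end{proof}

\begin{proof}[Parts 1 and 3 of Theorem \ref{thm:hard}]
The bound on $\Err^*$ is \eqref{eq:overlap}. Number the clusters as in the definition of an accurate pilot. Let
\[
\Xi:=\Prob(\hat\ell(x_0)\ne\ell_0)-\Err^*=\E(\eta_{\ell^*}-\eta_{\hat\ell})(x_0).
\]
Pointwise, $\eta_{\ell^*}-\eta_{\hat\ell}\le\sqrt2\,|\hat\eta-\eta|\mathbf 1\{\hat\ell\ne\ell^*\}$. Also $\Prob(\hat\ell(x_0)\ne\ell^*(x_0))\le2\Err^*+\Xi$. The Cauchy--Schwarz inequality gives $\Xi^2\le C\cR_n(2\Err^*+\Xi)$. Hence
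\[
\Xi\le C\cR_n+C\sqrt{\cR_n\Err^*}\le C\delta_n(\sigma\vee\sigma_-)^\kappa .
\]

To cluster the sample itself, compute one pilot and label $x_i$ with the rule built from this pilot and the other $n-1$ points. The common pilot gives all $n$ rules the same numbering. Summing over the accurate elements of $\mathcal N$ as before, the soft rule at $x_i$ has mean squared error at most $C\cR_{n-1}\le C\cR_n$. Given $X$, the label $\ell_i$ has law $\eta(x_i)$, so the argument above applies unchanged.

In part 3, the $\sigma$-neighborhood of $\M_k\cap\M_l$ has volume at least $c_\mu\sigma^{d-m+\kappa}$. By Lemma \ref{lem:volume}.2,
\begin{equation}\label{eq:bayeslower}
\Err^*\ge\int\min\{f_k,f_l\}\,dx\ge c_\mu\sigma^\kappa .
\end{equation}
It remains to note that $\delta_n\to0$ when $\sigma/\sigma_-\to\infty$.
\end{proof}

\begin{proof}[Upper bounds in Theorem \ref{thm:labels}]
Ignoring the labels gives $\cR_n^{\rm lab}\le C\cR_n$. Let $\sigma>\sigma_+$. Choose the pilot by matching the moments of each $\mu_l$ separately. The proof of Lemma \ref{lem:pilot} then shows that it is accurate with the true numbering. Define $\hat T_l$ like $\hat T$, with $\tilde g(x_i)\mathbf 1\{\ell_i=l\}$ in place of $\tilde g(x_i)$. The proof of Lemma \ref{lem:moments} applies to $\hat T_l-\mu_l$. Let $J_z$ now have degree $\kappa$, and replace \eqref{eq:unmix} by
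\[
\hat\mu_l(g):=\sum_{z\in Z}\Big[\hat\mu_{l,z}\big(W_z(g-J_zg)\big)+\hat T_l(W_zJ_zg)\Big].
\]
In \eqref{eq:cell} the first term disappears and the second gains a factor $\tau/\sigma$. So Proposition \ref{prop:unmix} holds with $\delta_nh/\sigma$ in place of $\delta_n$; this quantity is still at least $c\tau^{s+\kappa}$. The proof of the upper bound in Theorem \ref{thm:main} now gives
\[
\cR_n^{\rm lab}\le C(h/\sigma)^2\cR_n\le C\cR_n/L .
\]
Finally, $L\to\infty$ when $\sigma/\sigma_+\to\infty$.
\end{proof}

\subsection{Proofs of the lower bounds}\label{app:lower}

\subsubsection{A base configuration and two reductions}

Write points of $\R^d$ as $(u,v_1,v_2,v_3)\in\R^{m-\kappa}\times\R^\kappa\times\R^\kappa\times\R^{d-m-\kappa}$, omitting factors of dimension zero. Take two smoothly embedded $m$-spheres in $\{v_3=0\}$ that coincide near the origin with the planes
\[
V_1=\{v_2=0,\ v_3=0\},\qquad V_2=\{v_1=0,\ v_3=0\}.
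\]
By Sard's theorem, a small translation of the second sphere makes them transversal within $\{v_3=0\}$. After recentering and rescaling, we obtain $\M_1,\M_2\subset B(0,1/2)$ that agree with $V_1,V_2$ on a cube $[-2a_0,2a_0]^d$. Give them constant densities with masses $2/3$ and $1/3$.

If $\Gamma\ge\Gamma_0(d,s)$, this configuration lies in $\cP$. So do all configurations obtained by pushing each $\mu_l$ forward under a map $C^s$-close to the identity, or by a $C^{s-1}$-small change of the densities that preserves the total mass. Below, $\veps$ is a small constant.

Fix a smooth $0\le\zeta\le1$ that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$. For a given $r\le a_0/8$, choose $5r$-separated points $z_j=(u_j,0,0,0)$, $j=1,\dots,J$, with $|u_j|\le a_0/2$ and $J\ge cr^{-(m-\kappa)}$. Put $\zeta_j(y)=\zeta((y-z_j)/r)$.

\textit{Removing the permutation.} In each family below, all configurations dominate a common measure of mass at least $0.99$. Hence the laws of $x_0$ dominate a common measure $\nu_0$ of that mass. Renumber the coordinates of a given rule so that $\nu_0(\hat\eta_1)$ is the largest. Then $\nu_0(\eta_1-\hat\eta_k)\ge2/3-0.01-1/2$ for $k\ne1$. So any permutation with $\pi(1)\ne1$ has loss at least $1/50$, and
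\[
\cL(\hat\eta)\ge\tfrac1{50}\,\E_0\big(\hat\eta_1(x_0)-\eta_1(x_0)\big)^2 .
\]

\textit{Assouad's argument.} Let $\mu^\theta\in\cP$ be indexed by $\theta\in\{0,1\}^J$. Let $S_j$ be disjoint sets of total volume at least $c\sigma^{d-m+\kappa}$, lying within $C\sigma$ of both manifolds in every configuration. Suppose that, whatever the other coordinates of $\theta$, switching $\theta_j$ from $0$ to $1$ has these effects:
\begin{itemize}
\item[(i)] the law of the data changes by at most $1/2$ in total variation;
\item[(ii)] on $S_j$, $f_1$ increases by $g_1\ge\alpha\sigma^{m-d}$ and $f_2$ decreases by $g_2\ge0$.
\end{itemize}
We claim that every rule then satisfies
\begin{equation}\label{eq:assouad}
\max_\theta\E\,\cL(\hat\eta)\ge c\,\alpha^2\sigma^\kappa .
\end{equation}
By Lemma \ref{lem:volume}.2, $f_1,f_2\asymp\sigma^{m-d}$ on $S_j$. With primes denoting values after the switch,
\[
\eta_1'-\eta_1=\frac{g_1f_2+g_2f_1}{ff'}\ge c\alpha\qquad\text{on }S_j .
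\]
So $(\hat\eta_1-\eta_1)^2f+(\hat\eta_1-\eta_1')^2f'\ge c\alpha^2\sigma^{m-d}$ there. Integrate over $S_j$ and against the minimum of the two data laws, which has mass at least $1/2$. Averaging over $\theta$ and summing over $j$ gives \eqref{eq:assouad}.

\subsubsection{Small noise}\label{app:small}

Let $\sigma\le\sigma_-/H_1$, where $H_1$ is a large constant. Take $r=n^{-1/m}$ and $b=\veps r^s=\veps\sigma_-$. For $l=1,2$, push $\mu_l$ forward by $y\mapsto y+\sum_j\zeta_j(y)U_{l,j}$, where the $U_{l,j}$ are independent and uniform in $B(0,b)\subset\R^d$. We generate the sample by drawing from the base configuration and then moving the points.

Call $j$ \textit{empty} if no unmoved sample point lies in $B(z_j,2r)$. This has probability at least $(1-Cr^m)^n\ge c$. Condition on the labels, the unmoved points and the noise vectors of the sample, and on the $U_{l,j}$ with $j$ not empty. This determines the data and leaves the remaining $U_{l,j}$ uniform.

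Let $S_j=\{|u-u_j|\le r/2,\ |(v_1,v_2,v_3)|\le b/2\}$. For $y\in S_j$, the ball $B(y,b)$ lies in $B(z_j,r)$ and has mass at least $cb^m$ under each component of the base configuration. Hence, for empty $j$ and for both $l=1,2$, the conditional law of $(\ell_0,y_0)$ dominates $cb^{m-d}$ times Lebesgue measure on $\{l\}\times S_j$. The noise $\xi_0$ is independent of everything else, and $t^2+(1-t)^2\ge1/2$. Therefore
\[
\E\big(\hat\eta_1(x_0)-\mathbf 1\{\ell_0=1\}\big)^2\ge cJ\,b^{m-d}\,r^{m-\kappa}b^{d-m+\kappa}\ge c\,\sigma_-^\kappa .
\]
By \eqref{eq:brier} and \eqref{eq:overlap}, the average risk is at least $c\sigma_-^\kappa-C\sigma^\kappa$. For large $H_1$ this is at least $c\cR_n(\sigma)$. The argument allows the rule to use the labels.

\subsubsection{Intermediate noise}\label{app:mid}

Let $\sigma_-/H_1\le\sigma\le H_1\sigma_+$. Here $H_1\ge1$ is arbitrary, and the constants may depend on it. Put $b=(\sigma^2/n)^{1/(2s+m)}$ and $r=4(b+\sigma)\le Cb$. Choose $\veps$ so that $\veps b^s\le\sigma$. Let $e$ be a unit vector in the $v_2$ direction. Keep $\mu_2$ fixed and push $\mu_1$ forward by
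\[
y\mapsto y+\veps b^s\sum_j\theta_j\zeta_j(y)\,e .
\]
Switching $\theta_j$ changes the joint law of the labels, the unmoved points and the data by at most $Cnr^m\veps^2b^{2s}/\sigma^2\le C\veps^2$ in Kullback--Leibler divergence. By Pinsker's inequality, (i) holds even when the labels are observed.

Let $S_j=\{|u-u_j|\le r/4,\ |v_1|\le\sigma,\ |v_2-3\sigma e|\le\sigma,\ |v_3|\le\sigma\}$. For $x\in S_j$, $y\in V_1$ and $0\le t\le\sigma$, we have $(x-y)\cdot e\ge2\sigma$, so
\[
\phi_\sigma(x-y-te)\ge(1+t/\sigma)\,\phi_\sigma(x-y).
\]
Thus every moved point increases $f_1(x)$. The points of $V_1$ within $\sigma$ of $(u,0,0,0)$ move by the full amount $\veps b^s$ and are within $C\sigma$ of $x$. So (ii) holds with $\alpha=c\veps b^s/\sigma$. By \eqref{eq:assouad}, the risk is at least $c\sigma^{\kappa-2}b^{2s}\ge c\cR_n(\sigma)$.

\subsubsection{Large noise: exchanging mass}\label{app:large}

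We need a compactly supported function that imitates a point mass after blurring.

\begin{lemma}\label{lem:kernel}
For every integer $k\ge8es$ there is $\psi\in C^{s-1}(\R)$, supported in $[-a_0,a_0]$, with $\|\psi\|_{L^1}\le3$ and $\|\psi^{(i)}\|_\infty\le Ck^{i+1}$ for $0\le i\le s-1$, such that for every $\sigma>0$
\[
\|\psi*\phi_\sigma-\phi_\sigma\|_{L^1}\le C\exp\big(-ck\log(1+\sigma^2k)\big).
\]
\end{lemma}

\begin{proof}
We use two classical facts \citep[Chapters 7 and 9]{DL}. First, the de la Vall\'ee Poussin kernel $\mathcal V$ is a trigonometric polynomial with $\int_{-\pi}^\pi|\mathcal V|\le3$ and $\|\mathcal V^{(i)}\|_\infty\le C_ik^{i+1}$. It satisfies $\int_{-\pi}^\pi\mathcal Vg=g(0)$ for trigonometric polynomials $g$ of degree at most $k$. Second, by Favard's inequality, a smooth $2\pi$-periodic $g$ is within $\frac\pi2k^{-i}\|g^{(i)}\|_\infty$ of such a polynomial in the uniform norm, for every $i\ge0$.

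Let $\psi$ be the density of the image of $\cos^{2s}\!\vartheta\;\mathcal V(\vartheta)\,d\vartheta$ under $\vartheta\mapsto a_0\sin\vartheta$. Explicitly,
\[
\psi(a_0\sin\vartheta)=a_0^{-1}\cos^{2s-1}\!\vartheta\;\big(\mathcal V(\vartheta)+\mathcal V(\pi-\vartheta)\big),\qquad|\vartheta|\le\pi/2 .
\]
Each derivative of $\psi$ lowers the power of the cosine by at most two. This gives the stated regularity and bounds.

Let $F$ be measurable with $|F|\le1$, and let $g(\vartheta)=\cos^{2s}\!\vartheta\;(F*\phi_\sigma)(a_0\sin\vartheta)$. Then
\[
\Big|\int F\,(\psi*\phi_\sigma-\phi_\sigma)\Big|=\Big|\int_{-\pi}^\pi\mathcal Vg-g(0)\Big|\le2\pi k^{-i}\|g^{(i)}\|_\infty .
\]
The function $F*\phi_\sigma$ is entire, with $|F*\phi_\sigma(t)|\le e^{(\operatorname{Im}t)^2/(2\sigma^2)}$. So on the strip $|\operatorname{Im}\vartheta|\le\lambda$,
\[
|g|\le M:=\exp\big(2s\lambda+\sinh^2\lambda/(2\sigma^2)\big).
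\]
Cauchy's estimate gives $\|g^{(i)}\|_\infty\le i!\,M\lambda^{-i}$. With $i=\lfloor k\lambda/e\rfloor$, the bound above becomes $CMe^{-k\lambda/e}$.

Choose $\lambda$ by $e^{2\lambda}=1+\sigma^2k/e$. Then $\sinh^2\lambda=\frac14(e^{2\lambda}-1)(1-e^{-2\lambda})\le\sigma^2k\lambda/(2e)$. Since $k\ge8es$, we get $M\le e^{k\lambda/(2e)}$. Finally $\lambda\ge c\log(1+\sigma^2k)$, and the lemma follows by taking the supremum over $F$.
\end{proof}

Let $\sigma>\sigma_+$. Take $k=\lceil H_2/h\rceil$ for a large constant $H_2$. By \eqref{eq:high}, $k\ge1/\sigma$ and $k\log(1+\sigma^2k)\ge H_2L$. Let $\Psi=\psi^{\otimes\kappa}$, $r=a_0\sigma/(8\Gamma)$ and $b=\veps k^{-(s-1+\kappa)}$. Write $\zeta_j(u)$ for $\zeta_j(u,0,0,0)$. Keep both manifolds fixed, and change the densities on their flat parts to
\[
\rho_1+b\sum_j\theta_j\zeta_j(u)\Psi(v_1),\qquad\rho_2-b\sum_j\theta_j\zeta_j(u)\Psi(v_2).
\]
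The total mass is unchanged. The changes have $C^{s-1}$ norm at most $C\veps$, because $1/r\le Ck$.

In what follows, $\phi$ is the centered Gaussian density with variance $\sigma^2$ in the relevant dimension, and a bar denotes convolution with $\phi$. Switching $\theta_j$ adds $g_1$ to $f_1$ and subtracts $g_2$ from $f_2$, where
\[
g_1=b\,\bar\zeta_j(u)\bar\Psi(v_1)\phi(v_2)\phi(v_3),\qquad g_2=b\,\bar\zeta_j(u)\phi(v_1)\bar\Psi(v_2)\phi(v_3).
\]
Put $\Theta=\bar\Psi-\phi$. We have
\begin{equation}\label{eq:Theta}
\|\Theta\|_{L^1}\le Ce^{-cH_2L},\qquad\|\Theta\|_\infty\le C\sigma^{-\kappa}e^{-cH_2L},
\end{equation}
with $c,C$ independent of $H_2$. The first bound follows from Lemma \ref{lem:kernel} by telescoping over the $\kappa$ factors. The second follows from the first at level $\sigma/\sqrt2$ and one more convolution with $\phi_{\sigma/\sqrt2}$.

\textit{The switch is invisible.} Let $\mathbf 1$ be the indicator of the cube $[-a_0,a_0]^i$ in the relevant dimension $i$. In every configuration, $f\ge c\,\bar{\mathbf 1}(u)\bar{\mathbf 1}(v_1)\phi(v_2)\phi(v_3)$. The same holds with $v_1$ and $v_2$ exchanged. Moreover,
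\[
g_1-g_2=b\,\bar\zeta_j(u)\phi(v_3)\big[\Theta(v_1)\phi(v_2)-\phi(v_1)\Theta(v_2)\big].
\]
It follows that
\[
\int\frac{(g_1-g_2)^2}{f}\,dx\le Cb^2\int\frac{\bar\zeta_j^2}{\bar{\mathbf 1}}\,du\int\frac{\Theta^2}{\bar{\mathbf 1}}\,dv .
\]
Since $\bar\zeta_j\le\bar{\mathbf 1}$, the first integral on the right is at most $C\sigma^{m-\kappa}$. For the second, pairing $y$ with $-y$ shows that $\bar{\mathbf 1}(v)\ge\int_{|y|\le r}\phi(v-y)\,dy\ge c\sigma^\kappa\phi(v)$. Also $|\bar\Psi|\le Ck^\kappa\bar{\mathbf 1}$. So $|\Theta|\le Ck^\kappa\bar{\mathbf 1}$, and the second integral is at most $Ck^\kappa\|\Theta\|_{L^1}$.

The Kullback--Leibler divergence is at most the $\chi^2$ divergence. Using $k\ge1/\sigma$ and \eqref{eq:Theta}, the divergence between the laws of the two samples is at most
\[
Cn\,\veps^2k^{-(2s-2+\kappa)}\sigma^{m-\kappa}e^{-cH_2L}\le C\veps^2\,n\sigma^{2s-2+m}e^{-cH_2L}\le C\veps^2e^{L-cH_2L}.
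\]
For large $H_2$ and small $\veps$, Pinsker's inequality gives (i).

\textit{The switch changes the posterior.} Let $S_j=\{|u-u_j|\le r,\ |v_1|,|v_2|,|v_3|\le\sigma\}$. On $S_j$ we have $\bar\zeta_j\ge c$. For large $H_2$, \eqref{eq:Theta} gives $\bar\Psi(v)\ge c\sigma^{-\kappa}$ when $|v|\le\sigma$. Hence $g_1,g_2\ge cb\sigma^{-\kappa}\sigma^{m-d}$ on $S_j$. So (ii) holds with $\alpha=cb\sigma^{-\kappa}\ge c\delta_n$. By \eqref{eq:assouad}, the risk is at least $c\cR_n(\sigma)$.

\subsubsection{Conclusion}

Sections \ref{app:small}, \ref{app:mid} and \ref{app:large} cover all $\sigma\in[0,\Gamma]$, which proves the lower bound in Theorem \ref{thm:main}.

The first two of these sections allow the rule to use the labels. They give $\cR_n^{\rm lab}\ge c(H_1)\cR_n$ for $\sigma\le H_1\sigma_+$ and every large $H_1$. If $\sigma/\sigma_+$ does not tend to infinity, this applies along a subsequence. This completes the proof of Theorem \ref{thm:labels}.

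It remains to prove part 2 of Theorem \ref{thm:hard}, whose upper bound follows from part 1. For $\sigma\ge\sigma_-$, the lower bound is \eqref{eq:bayeslower} for the base configuration. For $\sigma\le\sigma_-$, view a hard rule as the soft rule $e_{\hat\ell}$. Then $2\,\Err(\hat\ell)\ge\cL(e_{\hat\ell})$ by \eqref{eq:brier}, and Theorem \ref{thm:main} gives the bound $c\sigma_-^\kappa$. \qed

\end{document}
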